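# EXACT WORST-CASE RATES OF LEAST CHANGE INEXACT NEWTON METHODS WITH UNIFORMLY RECURRENT REFINEMENT SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that an Inexact Newton method preconditioned by a least change secant update converges locally at the "ideal" linear rate $r^*$, whatever the numbers $q_k$ of inner iterations. We determine how far this bound can be improved when the inner procedure is iterative refinement and $(q_k)$ is bounded and uniformly recurrent (for instance constant, periodic, or Sturmian). If the iteration matrices have norm at most $R$, where $0<r^*<R<1$, the worst convergence factor per solve, over all dimensions and all methods of the theory, is exactly $(r^*)^bR^{1-b}$. Here $b$ is the Buck density of the set of updating times. Thus no periodic schedule except $q_k\equiv0$ is ideal for all problems, whereas Sturmian schedules are, however rarely they update. For a given ideal iteration matrix of spectral radius $\rho\in(0,1)$, we characterize the schedules of this class that guarantee the factor $\rho$ for every method. If $\pm\rho$ are both eigenvalues and $q_k$ is an odd constant, Broyden's update of a simplified Jacobian misses this factor on open sets of arbitrarily good starting data.

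## 1. INTRODUCTION

Consider a system of equations

$$F(x)=0,\tag{1.1}$$

where $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ has Jacobian $J(x)$ and a regular zero $x^*$. When factoring $J(x^k)$ is too expensive, one may solve with a cheaper matrix $B_k$ and improve the result by $q_k$ steps of iterative refinement. The $k$th iteration then costs $q_k+1$ solves.

Suppose first that $B_k=N(x^k)$ is a simplified Jacobian, and put $T=I-N(x^*)^{-1}J(x^*)$. For $q_k\equiv q$, the convergence factor per iteration is $\rho(T)^{q+1}$; see Ortega and Rheinboldt [13, §10.3], and Sherman [15] for variable $q_k$. Each solve is therefore worth a factor $\rho(T)$.

A least change secant update avoids computing and factoring $N(x^k)$. Its matrices need not approach $N(x^*)$. Nevertheless, Dennis and Walker [5] showed that, without inner iterations, the initial matrix error has no effect on the asymptotic bound: if $|T|\le r^*<1$, then locally

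$$\limsup_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}\le r^*.\tag{1.2}$$

Martínez [9] extended (1.2) to general parameter spaces, including updated factorizations, and to arbitrary $q_k$. His bound gives no credit for the inner iterations. Later work treats general fixed-point iterations [10], superlinear convergence with secant preconditioners [11], and the quality of these preconditioners [1]. We know of no result that decides whether $r^*$ in (1.2) can be replaced by $(r^*)^{q_k+1}$.

The difficulty is that the update sees only the first of the $q_k+1$ solves. Numbering all solves consecutively, it sees those with numbers

$$t_0=0,\qquad t_{k+1}=t_k+q_k+1.\tag{1.3}$$

The estimates of [9] give a factor $r^*+o(1)$ for these solves. For the others they give a larger factor $R$, which depends on the initial matrix. One might expect the proportion of ideal solves to be, in the worst case, the natural density of $\mathcal T=\{t_k\}$. It turns out to be the density introduced by Buck [3],

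$$b(\mathcal T)=\inf_{d\ge1}\frac{\#(\mathcal T\bmod d)}{d}.\tag{1.4}$$

For bounded, uniformly recurrent $(q_k)$, under the assumptions of [9], we prove the following.

(i) For $0<r^*<R<1$, the worst factor per solve, over all dimensions and methods, is exactly $(r^*)^{b(\mathcal T)}R^{1-b(\mathcal T)}$. In particular, the times $t_k=\lfloor k\alpha\rfloor$ give the ideal factor for every irrational $\alpha>1$, however large.

(ii) For a given $T$ with $0<\rho(T)<1$, every method locally achieves the factor $\rho(T)$ per solve if and only if no nontrivial sum $\sum c_\lambda\lambda^t$, over the eigenvalues of $T$ of maximal modulus, vanishes on $\mathcal T$. For constant $q$, this means that these eigenvalues have distinct $(q+1)$st powers.

The condition in (ii) has a counterpart in control theory. Kalman, Ho, and Narendra [7] found that periodic sampling can destroy controllability, and Jungers, Kundu, and Heemels [6] used Skolem's theorem to study observability with missing data. We borrow these ideas. In our setting the matrix being observed changes with the iteration and need not converge, and the quantity to be determined is a rate.

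The algorithms and schedules are described in §2. Upper bounds are proved in §3. In §4 we obtain matching lower bounds from particular updates, and show that the ideal rate can be lost on open sets. Limitations are discussed in §5.

## 2. THE METHODS AND THEIR SCHEDULES

### 2.1. The model algorithm

We use the framework of [9]. The symbol $|\cdot|$ denotes a norm on $\mathbf R^n$ and the induced matrix norm. Parameters $E$ belong to a finite-dimensional Euclidean space $(X,\|\cdot\|)$ and determine matrices $\varphi(x,E)$. To each pair $x,z\in\Omega$ correspond a linear manifold $V(x,z)\subset X$ and a Euclidean norm $\|\cdot\|_{x,z}$ on $X$.

**Algorithm 2.1.** Given $x^0$, $E_0$, and integers $q_k\ge0$, repeat for $k=0,1,2,\dots$:

*Step 1.* Set $B_k=\varphi(x^k,E_k)$ and $s_k=-B_k^{-1}F(x^k)$.

*Step 2.* Let $E_{k+1}$ be the projection of $E_k$ on $V(x^k,x^k+s_k)$ in the norm $\|\cdot\|_{x^k,x^k+s_k}$.

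*Step 3.* Starting from $z_0=s_k$, compute

$$z_{l+1}=z_l-\varphi(x^k,E_{k+1})^{-1}[J(x^k)z_l+F(x^k)],\qquad 0\le l<q_k,$$

and set $x^{k+1}=x^k+z_{q_k}$.

We write $e_k=x^k-x^*$ and measure a run by its *factor per solve*

$$\kappa=\limsup_{k\to\infty}|e_k|^{1/t_k}.$$

If the run reaches $x^*$, we set $\kappa=0$.

### 2.2. Updating a simplified Jacobian

All our lower bounds concern linear problems. Let $N$ be nonsingular, let $\rho(T)<1$, and put

$$J=N(I-T),\qquad F(x)=Jx.$$

**Algorithm 2.2.** Let $X$ be a space of matrices containing $N$, with the Frobenius norm. Apply Algorithm 2.1 with $\varphi(x,B)=B$ and

$$V(x,z)=\{B\in X\mid B(z-x)=N(z-x)\}.$$

This is [9, Algorithm 2.2] with the first factor fixed at $I$. For $X=\mathbf R^{n\times n}$ we obtain Broyden's update [2],

$$B_{k+1}=B_k+\frac{(N-B_k)s_ks_k^T}{s_k^Ts_k}.\tag{2.1}$$

When $X$ is defined by a sparsity pattern, we obtain Schubert's update [14].

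### 2.3. Schedules

We call $(q_k)$ a *schedule*, and the set $\mathcal T$ given by (1.3) its *clock*. A *limit schedule* is a termwise limit of shifts $(q_{k+j})_{j\ge0}$ along some sequence $k\to\infty$. Its clock is called a *limit clock*. The limit schedules of a bounded schedule form a nonempty, shift-invariant set that is compact in the product topology. For a bounded schedule we define

$$\mu=\inf\{b(\mathcal S)\mid \mathcal S\text{ is a limit clock}\}.$$

Since the gaps of these clocks are uniformly bounded, $\mu>0$.

A schedule is *uniformly recurrent* if it is bounded and each of its finite blocks occurs inside every sufficiently long block. In that case, for any limit clock $\mathcal S$, each finite subset of $\mathcal T$ has a translate in $\mathcal S$, and conversely. Hence $\#(\mathcal S\bmod d)=\#(\mathcal T\bmod d)$ for all $d$, and

$$\mu=b(\mathcal T).\tag{2.2}$$

**Examples.** A periodic schedule with $\ell$ iterations and $D$ solves per period has $b(\mathcal T)=\ell/D$. Indeed, the quotients in (1.4) are at least the natural density $\ell/D$, with equality for $d=D$.

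For irrational $\alpha>1$, the clock $t_k=\lfloor k\alpha\rfloor$ defines a *Sturmian* schedule. It takes two consecutive values and is uniformly recurrent [12]. The numbers $k\alpha$ are dense modulo every $d$, so $\mathcal T$ meets every residue class and $b(\mathcal T)=1$.

## 3. MAIN RATE ESTIMATES

We recall the hypotheses of [9]. Put $J_*=J(x^*)$ and $\sigma(x,z)=\max\{|x-x^*|,|z-x^*|\}$. The constants $c,p,p'$ are positive.

**Assumption 1.** The set $\Omega$ is open, bounded, and convex, $F\in C^1(\Omega)$, $F(x^*)=0$, $J_*$ is nonsingular, and $|J(x)-J_*|\le c|x-x^*|^p$.

**Assumption 2.** For some $E^*$, the map $\varphi$ is continuous near $(x^*,E^*)$, the matrix $B_*=\varphi(x^*,E^*)$ is nonsingular, and $T=I-B_*^{-1}J_*$ satisfies $|T|\le r^*<1$.

**Assumption 3.** The distance from $E^*$ to $V(x,z)$ is at most $c\,\sigma(x,z)^p$.

**Assumption 4.** Each of the norms $\|\cdot\|$ and $\|\cdot\|_{x,z}$ is at most $1+c\,\sigma(x,z)^{p'}$ times the other.

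**Assumption 5.** The generated sequences satisfy $|(B_{k+1}-B_*)s_k|=o(|s_k|)$.

By a *method* we mean an instance of Algorithm 2.1, including the function $F$, that satisfies these assumptions. We call $T$ its *ideal matrix*. Algorithm 2.2 is a method with $E^*=N$, in any norm for which $|T|<1$. Define

$$T_k=I-B_k^{-1}J_*.$$

A run is called *regular* if it has the following properties:

(a) $0<|e_{k+1}|\le|e_k|$ and $e_k\to0$.

(b) The $x^k$ and the $E_k$ lie in two compact sets on whose product $\varphi$ is continuous and nonsingular.

(c) $E_{k+1}-E_k\to0$.

(d) The Dennis–Moré type condition $|(B_k-B_*)s_k|=o(|s_k|)$ holds (cf. [4]).

The next statement collects Theorems 3.2 and 3.3, Proposition 3.1, and the proof of Theorem 3.5 of [9].

**Theorem 3.1** (Martínez). *For every method and every $\eta>0$ there exist $\varepsilon,\delta>0$ with the following property. For any schedule, a run with $|e_0|\le\varepsilon$ and $\|E_0-E^*\|\le\delta$ is well defined, and either reaches $x^*$ or is regular with $\sup_k|T_k-T|\le\eta$.*

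We also use the Skolem–Mahler–Lech theorem [8]: *the zero set of a complex linear recurrence sequence differs by a finite set from a union of residue classes modulo some integer $d\ge1$.* Intersecting the zero sets of the coordinates gives the same statement for vector sequences.

**Lemma 3.1.** *In a regular run with a bounded schedule, $(T_k)$ is bounded, $T_{k+1}-T_k\to0$, and*

$$(T_k-T)e_k=o(|e_k|),\qquad e_{k+1}=T_k^{q_k+1}e_k+o(|e_k|).\tag{3.1}$$

*Proof.* By (b), $B_k$ and $B_k^{-1}$ are bounded. By (a), (c), and uniform continuity, both $B_{k+1}^{-1}$ and $\varphi(x^k,E_{k+1})^{-1}$ equal $B_k^{-1}+o(1)$. This proves the first two assertions.

Since $F(x^k)=J_*e_k+o(|e_k|)$, we have $s_k=O(|e_k|)$ and

$$(T_k-T)e_k=B_*^{-1}(B_k-B_*)B_k^{-1}J_*e_k=-B_*^{-1}(B_k-B_*)s_k+o(|e_k|).$$

This is $o(|e_k|)$ by (d).

Finally, put $w_l=e_k+z_l$. Then $w_0=T_ke_k+o(|e_k|)$. Inductively, $J(x^k)z_l+F(x^k)=J_*w_l+o(|e_k|)$, and so $w_{l+1}=T_kw_l+o(|e_k|)$. Since $q_k$ is bounded, (3.1) follows. □

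Consider a regular run with a bounded schedule. Every sequence of indices $k\to\infty$ has a subsequence along which

$$T_k\to A,\qquad e_k/|e_k|\to u,\qquad t_{k+j}-t_k\to\tau_j\quad(j\ge0).$$

We call $(A,u,\mathcal S)$, where $\mathcal S=\{\tau_j\}$, a *limit triple* of the run, and write

$$\gamma(A,u)=\limsup_{t\to\infty}|A^tu|^{1/t}.$$

The following lemma reduces our problem to constant matrices.

**Lemma 3.2.** *Along the subsequence defining a limit triple, $e_{k+j}/|e_k|\to A^{\tau_j}u$ for every $j$. Moreover,*

$$(A-T)A^tu=0\qquad\text{for all }t\in\mathcal S.\tag{3.2}$$

*If $\gamma(A,u)\le\gamma$ for all limit triples, then $\kappa\le\gamma$.*

*Proof.* For fixed $j$ we have $T_{k+j}\to A$ and $|e_{k+j}|\le|e_k|$. The second relation in (3.1) gives the stated limit by induction on $j$. The first relation then gives (3.2).

Let $\gamma'>\gamma$. We claim that there is an $L$ such that each $k\ge L$ admits a $j\in\{1,\dots,L\}$ with

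$$|e_{k+j}|\le(\gamma')^{t_{k+j}-t_k}|e_k|.\tag{3.3}$$

Otherwise, for every $L$, some index $k\ge L$ violates (3.3) for all $1\le j\le L$. These indices yield a limit triple with $|A^{\tau_j}u|\ge(\gamma')^{\tau_j}$ for all $j$, contrary to the hypothesis.

Repeated use of (3.3) gives $|e_k|\le C(\gamma')^{t_k}$ on a set of indices with bounded gaps. Since $|e_k|$ is nonincreasing and the schedule is bounded, this holds for all $k$ with a larger $C$. Hence $\kappa\le\gamma'$. □

**Theorem 3.2.** *Consider a regular run with a bounded schedule, and let $R\ge r^*$ be a positive number with $\limsup|T_k|\le R$. Then*

$$\kappa\le(r^*)^{\mu}R^{1-\mu}.\tag{3.4}$$

*If $\mu=1$, then $\kappa\le\rho(T)$.*

*Proof.* Take a limit triple, and let

$$Z=\{t\ge0\mid(A-T)A^tu=0\}.$$

By the Cayley–Hamilton theorem, $(A-T)A^tu$ is a linear recurrence sequence. Thus $Z$ differs by a finite set from a union of $a$ residue classes modulo some $d$.

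By (3.2), these classes contain a tail $\{\tau_j\mid j\ge i\}$ of $\mathcal S$. The translate of this tail by $-\tau_i$ is again a limit clock. Therefore $a/d\ge\mu$.

For $t\in Z$,

$$|A^{t+1}u|=|TA^tu|\le r^*|A^tu|,$$

and for every other $t$ we have $|A^{t+1}u|\le R|A^tu|$. Since $Z$ has natural density $a/d$,

$$\gamma(A,u)\le(r^*)^{a/d}R^{1-a/d}\le(r^*)^\mu R^{1-\mu}.$$

If $\mu=1$, then $A^{t+1}u=TA^tu$ for all large $t$, so $\gamma(A,u)\le\rho(T)$. Lemma 3.2 completes the proof. □

We now fix $T$, with $\rho=\rho(T)>0$. Let $\Lambda$ be the set of its distinct eigenvalues of modulus $\rho$. A clock $\mathcal S$ *resonates with* $T$ if there exist complex numbers $c_\lambda$, not all zero, such that

$$\sum_{\lambda\in\Lambda}c_\lambda\lambda^t=0\qquad\text{for all }t\in\mathcal S.\tag{3.5}$$

In the next two statements, $\mathcal K$ is a closed, shift-invariant set of schedules with values in $\{0,\dots,Q\}$. A *clock of $\mathcal K$* is the clock of one of its members.

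**Lemma 3.3.** *Suppose that a scalar or vector sequence has the form*

$$w(t)=t^\nu\Big(\sum_\alpha\alpha^tw_\alpha+o(\gamma^t)\Big),$$

*where the sum is finite and every $\alpha$ has modulus $\gamma>0$. If $w$ vanishes on a clock of $\mathcal K$, then there are numbers $\zeta_\alpha$ of modulus one such that $\sum_\alpha\zeta_\alpha\alpha^tw_\alpha$ vanishes on a clock of $\mathcal K$.*

*Proof.* Let $w$ vanish on $\{\tau_i\}$. Choose a subsequence $i\to\infty$ along which $(\alpha/\gamma)^{\tau_i}\to\zeta_\alpha$ for every $\alpha$, and $\tau_{i+j}-\tau_i\to\tau_j'$ for every $j$. Then $\{\tau'_j\}$ is a clock of $\mathcal K$. Divide the equation $w(\tau_{i+j})=0$ by $\tau_i^\nu\gamma^{\tau_i}$ and pass to the limit. □

**Theorem 3.3.** *Suppose that $\rho>0$ and that no clock of $\mathcal K$ resonates with $T$. Then there exists $\eta>0$ such that $\kappa\le\rho$ for every regular run with $\sup|T_k-T|\le\eta$ whose schedule is bounded and has all its limit schedules in $\mathcal K$.*

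*Proof.* Let $\chi$ be the monic factor of the characteristic polynomial of $T$ that contains exactly the roots in $\Lambda$, with their multiplicities. We first show that, for every clock $\mathcal S$ of $\mathcal K$,

$$\{z^t\mid t\in\mathcal S\}\quad\text{spans}\quad\mathbf C[z]/(\chi).\tag{3.6}$$

If not, a nonzero functional $L$ on the quotient annihilates these monomials. The sequence $L(z^t)$ is a nonzero solution of the recurrence with characteristic polynomial $\chi$. Hence it equals $\sum_{\lambda\in\Lambda}p_\lambda(t)\lambda^t$ for polynomials $p_\lambda$, not all zero. Lemma 3.3, with $\nu$ the largest of their degrees, produces a resonant clock of $\mathcal K$. This contradiction proves (3.6).

Property (3.6) is witnessed by a nonzero determinant, which involves finitely many terms of the schedule and depends continuously on the coefficients of $\chi$. Since $\mathcal K$ is compact, there is a neighborhood $\mathcal U$ of $\chi$, among monic polynomials of the same degree, such that (3.6) holds for every $\tilde\chi\in\mathcal U$ and every clock of $\mathcal K$.

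By continuity of eigenvalues, we may choose $\eta$ so that, whenever $|A-T|\le\eta$, the characteristic polynomial of $A$ has a factor $\tilde\chi\in\mathcal U$ and all its remaining roots have modulus less than $\rho$.

Let $(A,u,\mathcal S)$ be a limit triple, and suppose that $\gamma=\gamma(A,u)>\rho$. Decompose $u=\sum u_\alpha$ into generalized eigenvectors of $A$. Then $\gamma$ is the largest $|\alpha|$ with $u_\alpha\ne0$. Let $\nu$ be the largest integer such that $(A-\alpha I)^\nu u_\alpha\ne0$ for some $\alpha$ of modulus $\gamma$. The binomial expansion gives

$$A^tu=t^\nu\Big(\sum_{|\alpha|=\gamma}\alpha^tv_\alpha+o(\gamma^t)\Big),\qquad v_\alpha=\frac{(A-\alpha I)^\nu u_\alpha}{\nu!\,\alpha^\nu}.$$

Here $Av_\alpha=\alpha v_\alpha$, and some $v_\alpha$ is nonzero. By (3.2) and Lemma 3.3,

$$\sum_{|\alpha|=\gamma}\zeta_\alpha\alpha^t(A-T)v_\alpha=0$$

on a clock of $\mathcal K$.

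These $\alpha$ are distinct roots of $\tilde\chi$. By the spanning property, the last equation remains true when $\alpha^t$ is replaced by $P(\alpha)$, for any polynomial $P$. Lagrange interpolation yields $(A-T)v_\alpha=0$ for each $\alpha$. Thus $T$ has an eigenvalue of modulus $\gamma>\rho$, which is impossible. The result follows from Lemma 3.2. □

For nonsingular $T$ we can also improve (1.2) at each individual iteration.

**Theorem 3.4.** *Let $T$ be nonsingular, and assume one of the following:*

(i) *The schedule is bounded and $\mu=1$.*

(ii) *$q_k\equiv q$, and distinct eigenvalues of $T$ have distinct $(q+1)$st powers.*

*Then every regular run with $\sup|T_k-T|$ small enough satisfies*

$$e_{k+1}=T^{q_k+1}e_k+o(|e_k|),\qquad\text{and hence}\qquad|e_{k+1}|\le\big[(r^*)^{q_k+1}+o(1)\big]|e_k|.$$

*Proof.* It suffices to show that $(A-T)A^tu=0$ for all $t\ge0$ in every limit triple. Indeed, this gives $A^{\tau_1}u=T^{\tau_1}u$, and the assertion follows from Lemma 3.2 by a subsequence argument. We may assume that $A$ is nonsingular.

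In case (i), the equation holds for all large $t$, by the proof of Theorem 3.2. Since $A^{-1}$ is a polynomial in $A$, it holds for all $t\ge0$.

In case (ii), put $m=q+1$. The map $z\mapsto z^m$ is injective, with nonzero derivative, on a neighborhood of the spectrum of $T$. For $A$ near $T$, Hermite interpolation of its inverse gives a polynomial $P$ with $A=P(A^m)$. Since (3.2) holds for all multiples of $m$, it holds for all $t\ge0$. □

Symmetry makes all arithmetic conditions unnecessary.

**Proposition 3.1.** *Suppose that $J_*$ is symmetric positive definite and that $B_*$ and all $B_k$ are symmetric. Then every regular run with a bounded schedule has $\kappa\le\rho(T)$.*

*Proof.* Take a limit triple. Both $A$ and $T$ are self-adjoint for the scalar product $v^TJ_*w$, whose norm we denote by $|\cdot|_*$. If $Au=0$, then $\gamma(A,u)=0$. Otherwise the quotients $|A^{t+1}u|_*/|A^tu|_*$ are defined and, by the Cauchy–Schwarz inequality, nondecreasing. By (3.2), infinitely many of them are at most $|T|_*=\rho(T)$. Hence all of them are, and Lemma 3.2 applies. □

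## 4. LOWER BOUNDS FROM SOME PARTICULAR ALGORITHMS

We say that a schedule is *ideal for $T$* if, for every method with ideal matrix $T$, all runs starting sufficiently near $(x^*,E^*)$ have $\kappa\le\rho(T)$. No smaller factor can be guaranteed, because Algorithm 2.2 with $B_0=N$ gives $x^k=T^{t_k}x^0$.

The next lemma shows that (3.2) is the only restriction that the secant equation places on a run with constant matrices.

**Lemma 4.1.** *In Algorithm 2.2, let $B_0\in X$ be nonsingular, and put $A=I-B_0^{-1}J$. If $(A-T)A^tx^0=0$ for all $t\in\mathcal T$, then $B_k=B_0$ and $x^k=A^{t_k}x^0$ for all $k$. If, in addition, $|A|<1$ and no $x^k$ vanishes, the run is regular.*

*Proof.* Suppose that the formulas hold for $k$. Then

$$s_k=(A-I)x^k=(T-I)x^k=-N^{-1}Jx^k.$$

Hence $Ns_k=-Jx^k=B_0s_k$, and Step 2 leaves the matrix unchanged. Step 3 gives $x^{k+1}=A^{q_k+1}x^k$. The last assertion is now immediate. □

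**Theorem 4.1.** *Fix a uniformly recurrent schedule and numbers $0<r<R<1$. The supremum of $\kappa$, over all dimensions, all methods with $r^*=r$, and all regular runs with $\sup|T_k|\le R$, equals*

$$r^{\,b(\mathcal T)}R^{\,1-b(\mathcal T)}.$$

*The supremum is unchanged if only Algorithm 2.2 with Broyden's update is allowed.*

*Proof.* The upper bound follows from Theorem 3.2 and (2.2).

For the lower bound, fix $d$. Use the Euclidean norm on $\mathbf R^d$, with coordinate vectors $a_i$ indexed modulo $d$. Take $N=I$ and define

$$Ta_i=r\,a_{i+1},\qquad Aa_i=\begin{cases}r\,a_{i+1},& i\in\mathcal T\bmod d,\\ R\,a_{i+1},&\text{otherwise.}\end{cases}$$

Then $|T|=\rho(T)=r$ and $|A|\le R$. Let $B_0=(I-T)(I-A)^{-1}$, and let $x^0$ be a nonzero multiple of $a_0$.

For $t\in\mathcal T$, the vector $A^tx^0$ is a multiple of $a_t$, on which $A$ and $T$ agree. Lemma 4.1 gives a regular run with

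$$\kappa=r^{\,c/d}R^{\,1-c/d},\qquad c=\#(\mathcal T\bmod d).$$

Take the supremum over $d$. □

For constant $q$ and $d=q+1$, this example reduces the error by exactly $rR^q$ at each iteration. The secant information benefits just one of the $q+1$ solves.

**Corollary 4.1.** *A uniformly recurrent schedule is ideal for every $T$ with $\rho(T)<1$, in every dimension, if and only if its clock meets every residue class of every modulus. Every Sturmian schedule has this property. The only periodic schedule that has it is $q_k\equiv0$.*

*Proof.* The condition says that $b(\mathcal T)=1$. It is sufficient by Theorems 3.1 and 3.2. If $\mathcal T$ misses a class modulo $d$, the preceding example has $\kappa>\rho(T)$. There $T$ does not depend on $R$, $B_0\to N$ as $R\downarrow r$, and $x^0$ is arbitrarily small. The remaining assertions follow from the examples in §2.3. □

We next prove the converse of Theorem 3.3 for an arbitrary prescribed matrix.

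**Theorem 4.2.** *Let $T$ be a real matrix with $0<\rho=\rho(T)<1$. A uniformly recurrent schedule is ideal for $T$ if and only if its clock does not resonate with $T$.*

*More precisely, suppose that the clock resonates, and let $N$ be nonsingular. For every $\theta>1$ close enough to $1$, Algorithm 2.2 with Broyden's update has runs with $x^0$ arbitrarily small and*

$$B_0-N=O(\theta-1),\qquad\kappa=\theta\rho.$$

*Proof.* Suppose that a limit clock resonates. Every finite subset of $\mathcal T$ has a translate in that clock, and translation multiplies each coefficient in (3.5) by a nonzero number. So the spaces of coefficient vectors satisfying (3.5) on $\{t_0,\dots,t_k\}$ are nonzero. They decrease with $k$ and have finite dimension, so their intersection is nonzero and $\mathcal T$ resonates. Sufficiency therefore follows from Theorems 3.1 and 3.3, with $\mathcal K$ the set of limit schedules.

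Conversely, let $f(t)=\sum_{\lambda\in\Lambda_0}c_\lambda\lambda^t$ vanish on $\mathcal T$, where $\emptyset\ne\Lambda_0\subset\Lambda$ and all $c_\lambda\neq0$. Replacing $f$ by its real or imaginary part, we may assume that $\Lambda_0$ is closed under conjugation and $c_{\bar\lambda}=\bar c_\lambda$.

Choose eigenvectors $v_\lambda$ of $T$ with $v_{\bar\lambda}=\bar v_\lambda$, and let $w=\sum_{\lambda\in\Lambda_0}v_\lambda$. Define

$$\tilde v_\lambda=(\theta-1)\lambda\,(\theta\lambda I-T)^{-1}w=v_\lambda+O(\theta-1).\tag{4.1}$$

Since the $v_\lambda$ are independent, there is a vector $\beta=O(\theta-1)$ such that

$$\beta^T\tilde v_\lambda=\frac{(\theta-1)\lambda}{1-\theta\lambda},\qquad\lambda\in\Lambda_0.\tag{4.2}$$

This system is invariant under conjugation, so $\beta$ may be taken real. Put

$$B_0=N+Nw\beta^T,\qquad A=I-B_0^{-1}J.$$

By (4.1) and (4.2),

$$J\tilde v_\lambda=N\big[(1-\theta\lambda)\tilde v_\lambda+(\theta-1)\lambda w\big]=(1-\theta\lambda)B_0\tilde v_\lambda.$$

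Consequently,

$$A\tilde v_\lambda=\theta\lambda\tilde v_\lambda,\qquad(A-T)\tilde v_\lambda=(\theta-1)\lambda w.$$

The real vector $u=\sum_{\lambda\in\Lambda_0}c_\lambda\lambda^{-1}\tilde v_\lambda$ thus satisfies

$$(A-T)A^tu=(\theta-1)\theta^tf(t)\,w,$$

which vanishes on $\mathcal T$. Apply Lemma 4.1 to any nonzero multiple of $u$. Since the $\tilde v_\lambda$ are independent, $|A^tu|$ lies between two positive multiples of $(\theta\rho)^t$. Hence $\kappa=\theta\rho$. □

**Corollary 4.2.** *Let $0<\rho(T)<1$.*

(i) *The schedule $q_k\equiv q$ is ideal for $T$ if and only if the numbers $\lambda^{q+1}$, $\lambda\in\Lambda$, are distinct.*

(ii) *All bounded schedules are ideal for $T$ if and only if no quotient of two distinct elements of $\Lambda$ is a root of unity.*

(iii) *If $\ell\ge\#\Lambda$, the schedule that uses $q+1$ refinements at every $\ell$th iteration, and $q$ at the others, is ideal for $T$. In particular, $\ell=n$ suffices.*

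(iv) *If $T$ is nonnegative and irreducible, with index of cyclicity $h$, then $q_k\equiv q$ is ideal for $T$ if and only if $\gcd(q+1,h)=1$.*

*Proof.* Put $m=q+1$. Assertion (i) follows from Theorem 4.2 and Vandermonde's determinant.

In (ii), necessity follows from (i). For sufficiency, suppose that a nontrivial sum (3.5) vanishes on some clock. By the Skolem–Mahler–Lech theorem, it vanishes on an infinite arithmetic progression, say of difference $d$. Two of the numbers $\lambda^d$ must then coincide, contrary to the hypothesis. So Theorems 3.1 and 3.3 apply with $\mathcal K$ the set of all schedules bounded by a given $Q$.

In (iii), the clock is $\{im+jD\mid0\le i<\ell,\ j\ge0\}$, where $D=\ell m+1$. Suppose that (3.5) holds, and group the $\lambda$ according to $\lambda^D$. Varying $j$ shows that, within each group, $\sum c_\lambda\lambda^{im}=0$ for $0\le i<\ell$. Since $\gcd(m,D)=1$, the numbers $\lambda^m$ in a group are distinct. There are at most $\ell$ of them, so all $c_\lambda$ vanish.

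In (iv), $\Lambda/\rho$ is the set of $h$th roots of unity, by the Perron–Frobenius theorem [16]. Now use (i). □

A sparsity constraint does not by itself prevent the loss of the ideal rate.

**Proposition 4.1.** *In the resonant case of Theorem 4.2, suppose that the eigenvalues in the set $\Lambda_0$ of its proof are simple, with spectral projectors $P_\lambda$. Fix a sparsity pattern containing that of $N$, and let $a_i$ be the $i$th coordinate vector. Suppose that, for some $i$, the vectors $P_\lambda N^{-1}a_i$, $\lambda\in\Lambda_0$, are independent after restriction to the positions allowed in row $i$. Then the runs described in Theorem 4.2 also exist for Schubert's update.*

*Proof.* Repeat the construction with $w=N^{-1}a_i$. Formula (4.1) holds with $v_\lambda=P_\lambda w$. By hypothesis, (4.2) has a real solution $\beta=O(\theta-1)$ supported in the positions allowed in row $i$. Then $B_0=N+a_i\beta^T$ has the prescribed pattern. □

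The starting data used so far satisfy exact equations. Our last result shows that the loss can persist under all small perturbations of these data.

**Theorem 4.3.** *Let $0<\rho=\rho(T)<1$, suppose that $\rho$ and $-\rho$ are both eigenvalues of $T$, and let $q_k\equiv q$ be odd. Then every neighborhood of $(0,N)$ contains a nonempty open set of pairs $(x^0,B_0)$ for which Algorithm 2.2 with Broyden's update satisfies*

$$\lim_{k\to\infty}\frac{|x^{k+1}|}{|x^k|}>\rho^{\,q+1}.$$

*Proof.* Put $m=q+1$. Let $u$ be the sum of real eigenvectors for $\rho$ and $-\rho$, and let $W=\operatorname{span}\{u,Tu\}$. Choose $v$ with $v^Tu=0$ and $v^TTu=1$. For small $\eta>0$, define

$$\bar A=T+\eta uv^T,\qquad\xi=\rho^2+\eta,\qquad\omega=\xi^{m/2}.$$

Then $\bar Au=Tu$, $\bar A^2=\xi I$ on $W$, and $\bar A$ and $T$ induce the same map on $\mathbf R^n/W$. We show that runs starting near $(u,\bar A)$ stay near this pair, up to a scaling of $x$.

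Describe the state by $(x,A)$, where $A=I-B^{-1}J$, and write

$$s=(A-I)x,\qquad g=(A-T)x,\qquad K=B^{-1}N=(I-A)(I-T)^{-1}.$$

We have $s-Ks=-Kg$. The Sherman–Morrison formula turns (2.1) into

$$A_+=A-Kg\,\ell,\qquad\ell=\frac{s^T(A-I)}{s^TKs}.\tag{4.3}$$

At $(u,\bar A)$ we have $g=0$ and $Ks=s\ne0$. So (4.3) is smooth near that point, and the value $\bar\ell$ of $\ell$ there satisfies $\bar\ell u=1$.

The iteration commutes with scaling of $x$. We therefore normalize by $\bar\ell x=1$ and put $\pi(y)=y/(\bar\ell y)$. One iteration is the map

$$\Phi(x,A)=\big(\pi(A_+^qAx),\,A_+\big).$$

Define the defect $D(x,A)=(f,g)$, where $f=\pi(A^mx)-x$. By (4.3) and the integral mean value formula,

$$\Phi(P)=P+G(P)D(P),\qquad P=(x,A),$$

with $G$ smooth. Hence

$$D(\Phi(P))=\big[M+o(1)\big]D(P)\qquad\text{as }P\to(u,\bar A),\tag{4.4}$$

where $M=I+D'G$ is evaluated at $(u,\bar A)$.

To compute $M$, identify $\ker\bar\ell$ with $\mathbf R^n/\mathbf Ru$, and let $K$ now denote its value at $\bar A$. Differentiation gives $G(f,g)=(h,-Kg\bar\ell)$ and $M(f,g)=(f_+,g_+)$, where

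$$\begin{aligned}
h&=f-\omega^{-1}\sum_{i=1}^q(\bar\ell\bar A^iu)\,\bar A^{q-i}Kg\pmod u,\\
f_+&=\omega^{-1}\big(\bar A^mh-\bar A^qKg\big)\pmod u,\\
g_+&=\eta\,uv^T\big[(I-T)^{-1}g+h\big].
\end{aligned}\tag{4.5}$$

Since $(I-T)^{-1}u=(u+Tu)/(1-\rho^2)$, we have $Ku=k_0u$ with $k_0=1-\eta/(1-\rho^2)$.

The range of $M$ lies in the subspace $Y_1=\{(f,g)\mid g\in\mathbf Ru\}$. The smaller subspace

$$Y_2=\{(f,g)\mid f\in W/\mathbf Ru,\ g\in\mathbf Ru\}$$

is invariant. On $Y_1/Y_2\cong\mathbf R^n/W$, the map $M$ acts as $T^m/\omega$, whose spectral radius is at most $\rho^m/\omega<1$.

On $Y_2$, write $f=a\,Tu$ and $g=c\,u$. Only the $m/2-1$ even indices contribute to the sum in (4.5), and each contributes $k_0c\,\xi^{m/2-1}Tu$. Therefore

$$a_+=a-\frac{mk_0}{2\xi}\,c,\qquad c_+=\eta a+O(\eta)\,c.$$

The eigenvalues of this map are

$$O(\eta)\qquad\text{and}\qquad1-\frac{m\eta}{2\rho^2}+O(\eta^2).$$

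Thus $\rho(M)<1$ for every sufficiently small $\eta>0$.

Fix such an $\eta$. By (4.4), near $(u,\bar A)$ each iteration reduces a suitable norm of $D$ by a fixed factor less than one. Each displacement of the state is $O(|D|)$. Summing the geometric series, we find that every orbit starting close enough to $(u,\bar A)$ remains near that point and converges to a zero $(x',A')$ of $D$, which is as close to $(u,\bar A)$ as we wish.

At this zero, $(A')^mx'=\omega'x'$ with $\omega'$ close to $\omega>\rho^m$, and $|x^{k+1}|/|x^k|\to\omega'$. Finally, $J(I-\bar A)^{-1}\to N$ as $\eta\to0$, and the scale of $x^0$ is arbitrary. □

## 5. FINAL REMARKS

In the theory of [9], convergence does not depend on the numbers $q_k$. The benefit obtained from them depends on the residue classes occupied by their partial sums. When the schedule resonates, an error of the preconditioner can remain invisible at every update and still act on the refinement steps. Theorem 4.2 shows that the resulting loss can be proportional to the initial matrix error, which is exactly the dependence that ideal convergence is meant to exclude.

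The loss is inexpensive to avoid. A Sturmian alternation between $q$ and $q+1$ refinements works for all methods of the theory, and requires neither spectral information nor additional updates. If the dimension is known and $\rho(T)>0$, one extra refinement every $n$ iterations is enough locally.

The necessity statements concern the worst case over all methods. Particular structures can do better, as Proposition 3.1 shows. Our upper bounds require bounded schedules, and we have proved (3.4) sharp only for uniformly recurrent ones. Unbounded schedules and the conjugate gradient inner iteration of [9] are not covered by our upper bounds.

## BIBLIOGRAPHY

1. L. Bergamaschi, R. Bru, A. Martínez, and M. Putti, *Quasi-Newton preconditioners for the inexact Newton method*, Electron. Trans. Numer. Anal. **23** (2006), 76–87.

2. C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp. **19** (1965), 577–593.

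3. R. C. Buck, *The measure theoretic approach to density*, Amer. J. Math. **68** (1946), 560–580.

4. J. E. Dennis, Jr. and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. **28** (1974), 549–560.

5. J. E. Dennis, Jr. and H. F. Walker, *Convergence theorems for least-change secant update methods*, SIAM J. Numer. Anal. **18** (1981), 949–987.

6. R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, *Observability and controllability analysis of linear systems subject to data losses*, IEEE Trans. Automat. Control **63** (2018), 3361–3376.

7. R. E. Kalman, Y. C. Ho, and K. S. Narendra, *Controllability of linear dynamical systems*, Contributions to Differential Equations **1** (1963), 189–213.

8. C. Lech, *A note on recurring series*, Ark. Mat. **2** (1953), 417–421.

9. J. M. Martínez, *Local convergence theory of inexact Newton methods based on structured least change updates*, Math. Comp. **55** (1990), 143–167.

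10. J. M. Martínez, *Fixed-point quasi-Newton methods*, SIAM J. Numer. Anal. **29** (1992), 1413–1434.

11. J. M. Martínez, *A theory of secant preconditioners*, Math. Comp. **60** (1993), 681–698.

12. M. Morse and G. A. Hedlund, *Symbolic dynamics II. Sturmian trajectories*, Amer. J. Math. **62** (1940), 1–42.

13. J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

14. L. K. Schubert, *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian*, Math. Comp. **24** (1970), 27–30.

15. A. H. Sherman, *On Newton-iterative methods for the solution of systems of nonlinear equations*, SIAM J. Numer. Anal. **15** (1978), 755–771.

16. R. S. Varga, *Matrix iterative analysis*, Prentice-Hall, Englewood Cliffs, N.J., 1962.
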